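# Limits of the Convex Combination of APA and ZA-APA for Sparse System Identification with Colored Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** The affine projection algorithm (APA) is used against colored input, and a zero attractor is added to it (ZA-APA) to exploit sparsity. This paper asks whether a convex combination of the two filters can deliver both benefits at once. The input is a Gaussian AR(1) delay line with eigenvalue spread $\chi$. Each tap is independently active with probability $p$ and has a random sign. We take the small step size limit, with an attractor of order $\mu^{3/2}$ and a constant mixing parameter, and then let the filter length grow. For every projection order $M\ge2$, the smallest steady state excess mean square error (EMSE) of the combination, relative to APA, is shown to be $\min\{1,\sqrt{\chi p}\}$ up to absolute constants. The ratio tends to one as $\chi p\to\infty$. Color therefore multiplies the effective number of active taps by $\chi$, and a higher projection order does not remove this loss. In the same limit, zero attraction can raise the EMSE by an arbitrarily large factor even when every tap is zero. Finally, if the input pole is known and $M\ge1+\sqrt\chi$, a matched attractor of linear cost achieves the ratio $O(\sqrt p)$ uniformly in $\chi$.

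## I. Introduction

Echo paths and multipath channels often have few significant taps, and the signals that excite them are often strongly correlated. The two features are handled by different means. The APA [2] reuses past regressors to decorrelate the input. The zero attracting LMS algorithm [3] adds an $\ell_1$ subgradient to the update, and this idea was carried over to APA in [4].

Since the attractor biases the active taps, it was proposed in [6] to run a filter with it and a filter without it, and to mix their outputs as in [5]. Gogineni and Chakraborty [1] applied this to APA and ZA-APA, aiming at robustness to both sparsity and color. Their closed forms assume white input, and the colored case is supported by simulations with an AR(1) input. The steady state formulas of [7] are also for white input. For correlated input, [8] proves a one-step improvement in mean square deviation, while [9] and [10] derive moment recursions under independence and Gaussian approximations of the weights. To our knowledge, no earlier work determines how the attainable gain depends on color.

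In this paper we ask how sparse a system must be for the combination to improve substantially on APA. Under the assumptions of Section II (Gaussian AR(1) input, random sign pattern, small step size, long filter), the condition is $p\lesssim1/\chi$. APA keeps its EMSE small by placing most of its weight error at frequencies where the input is weak. The attractor acts on each tap separately and moves part of this error to frequencies where the input is strong. This resembles the spectral spreading of clipped noise [12], but here it occurs inside a feedback loop that tries to cancel it. The main work is to prove that the cancellation is incomplete. We assume neither that the regressors are independent nor that the weights are Gaussian.

## II. Problem Formulation and Limiting Model

Let $d(n)=\mathbf u^T(n)w_{opt}+\epsilon(n)$, where $\mathbf u(n)=[u(n),\dots,u(n-L+1)]^T$, and let $U(n)=[\mathbf u(n),\dots,\mathbf u(n-M+1)]$. Starting from zero, the filters $l=1,2$ follow

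$$w_l(n+1)=w_l(n)+\mu U(n)\big(\varepsilon I+U^T(n)U(n)\big)^{-1}\mathbf e_l(n)-\rho_l\,G\,\mathrm{sgn}(w_l(n)).\tag{1}$$

Here $\mathbf e_l(n)=[d(n),\dots,d(n-M+1)]^T-U^T(n)w_l(n)$, $\varepsilon>0$, $\rho_1=0$ and $\rho_2=\rho$. Except in Section V we have $G=I$, so filter 1 is APA and filter 2 is ZA-APA as in [1]. The combination is $w_c=\lambda w_1+(1-\lambda)w_2$. Its EMSE is $J_{ex}(n)=E[(\mathbf u^T(n)(w_c(n)-w_{opt}))^2]$, and that of APA is $J_{ex,1}(n)$.

### A. Assumptions and Definitions

**A1)** The input is a stationary, zero mean, unit variance Gaussian AR(1) process with pole $\alpha\in[0,1)$. Thus $R_{ij}=\alpha^{|i-j|}$. Put $\kappa=(1+\alpha)/(1-\alpha)$. The eigenvalue spread of $R$ tends to $\chi=\kappa^2$ as $L\to\infty$.

**A2)** The noise is white Gaussian with variance $\xi^0>0$ and is independent of the input. Also $m=M-1\ge1$.

**A3)** The signs $s_i=\mathrm{sgn}(w_{opt,i})$ are independent. Each equals $+1$ or $-1$ with probability $p/2$ apiece, and $0$ otherwise, where $0<p\le1$. The magnitudes are arbitrary and do not depend on $\mu$.

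**A4)** The mixing parameter $\lambda\in[0,1]$ is constant, and $\rho=\theta\nu\beta$, where $\theta\ge0$, $\nu=\mu m/L$ and $\beta=(\xi^0\kappa\nu/2)^{1/2}$.

Thus $\rho$ is of order $\mu^{3/2}$, which is the order of the useful range found in [1]. The sets of active and inactive taps are $NZ$ and $Z$, and $K=|NZ|$. Expectations are taken for a fixed system. Define

$$\Gamma(\lambda,\theta)=\lim_{\mu\to0}\limsup_{n\to\infty}\frac{J_{ex}(n)}{J_{ex,1}(n)},\qquad \Gamma^*=\inf_{\lambda,\theta}\Gamma(\lambda,\theta)\le1.$$

The best parameters may depend on the system. A statement holds *for typical systems* if its probability under A3 tends to one as $L\to\infty$, with $\alpha,M,p,\varepsilon$ fixed. For example, typical systems satisfy $pL/2\le K\le2pL$ and $s^TRs\le2pL$, by Chebyshev's inequality. We always take $L\ge90\kappa$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

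The eigenvalues of $R$ lie in $[1/\kappa,\kappa]$. By Szegő's theorem [13], as $L\to\infty$ they are distributed like the input spectrum $r(\omega)$ at a uniform frequency, where

$$\kappa r(\omega)=\big[\sin^2(\omega/2)+\kappa^{-2}\cos^2(\omega/2)\big]^{-1}.\tag{2}$$

The fraction of frequencies with $\kappa r>N\ge1$ is at most $N^{-1/2}$, and it tends to $\frac2\pi\arcsin N^{-1/2}$ as $\kappa\to\infty$. With $v_0=v_{L+1}=0$, we also have

$$v^TR^{-1}v=v_1^2+\sum_{i=2}^L\frac{(v_i-\alpha v_{i-1})^2}{1-\alpha^2}\le\frac\kappa4\sum_{i=1}^{L+1}(v_i-v_{i-1})^2+\frac{|v|^2}\kappa.\tag{3}$$

### B. The Limiting Model

Set

$$A=I+\frac Rm,\qquad Q=\frac2\kappa AR^{-1}A=\frac2\kappa\Big(R^{-1}+\frac2mI+\frac R{m^2}\Big).$$

Then $Q_{ii}\ge1/2$ and $\sum_j|Q_{ij}|\le8$. Let $h(y)=\sum_{NZ}s_iy_i+\sum_Z|y_i|$, and let $B$ be a two-sided Brownian motion with covariance $Q$ per unit time. Consider

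$$dX=-AX\,dt+dB,\qquad dY=-(AY+\theta G\gamma)\,dt+dB,\quad\gamma\in\partial h(Y),\tag{4}$$

where $G=I$, or else $G=Q/2$ and $m\ge\kappa$.

We seek solutions on the whole line with bounded second moments. The matrix $G^{-1}A$ is positive definite and $\partial h$ is monotone. Hence the $G^{-1}$-norm of the difference of two solutions decays exponentially, which gives pathwise uniqueness. Replacing $|y_i|$ by $(y_i^2+\eta^2)^{1/2}$ gives a smooth dissipative equation with a stationary adapted solution. By the same monotonicity, these solutions converge uniformly as $\eta\to0$, and the limit solves (4). Since $Q\succ0$, we have $\gamma_i=\mathrm{sgn}\,Y_i$ almost everywhere for $i\in Z$.

For a random vector $V$, write

$$\|V\|^2=\frac1LE|V|^2,\qquad J(V)=\frac\kappa LE[V^TRV].$$

Put $J_1=J(X)$, $J_2=J(Y)$ and $Y_c=\lambda X+(1-\lambda)Y$. As $X$ has covariance $AR^{-1}/\kappa$, we get $J_1=1+1/m\in[1,2]$.

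The following reduction uses the standard weak convergence method [11].

**Lemma 1.** *For large $L$, we have $\Gamma(\lambda,\theta)=J(\lambda\hat X+(1-\lambda)\hat Y)/J(\hat X)$, where $\|\hat X-X\|\le\delta_L$ and $\|\hat Y-Y\|\le\delta_L(1+\theta)$. Here $\delta_L\to0$, and $\delta_L$ does not depend on $s,\lambda,\theta$.*

*Proof.* Constants in this proof may depend on the parameters held fixed. Put $F_n=U(n)(\varepsilon I+U^T(n)U(n))^{-1}$ and $P_n=F_nU^T(n)$. Then $F_n$ is bounded and $0\preceq P_n\preceq I$. The vector $y(n)=(w_2(n)-w_{opt})/\beta$ obeys

$$y(n+1)=(I-\mu P_n)y(n)+\tfrac\mu\beta F_n[\epsilon(n),\dots,\epsilon(n-m)]^T-\theta\nu G\,\mathrm{sgn}(w_2(n)).$$

The scaled APA error obeys the same recursion with $\theta=0$.

*Moments.* Cut the input into blocks of $2L+M$ samples. Each block determines $L$ consecutive matrices $P_k$, whose sum is almost surely positive definite. The norm $\psi\le1$ of the product of the corresponding factors $I-\mu P_k$ therefore satisfies $E\psi^8\le1-c\mu$ for small $\mu$.

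The blocks form a Gaussian Markov chain whose transition operator $\mathcal K$ has norm at most $\alpha$ on centered functions. Hence

$$\|\mathcal K(\psi^4g)\|_2^2\le\big(\alpha^2+(1-\alpha^2)E\psi^8\big)\|g\|_2^2 .$$

Iterating gives $E\|(I-\mu P_{n-1})\cdots(I-\mu P_k)\|^4\le Ce^{-c\mu(n-k)}$. The noise contribution is Gaussian given the input, and the sign term is bounded. So, after the initial transient, $E|y(n)|^4\le C$ uniformly in small $\mu$.

*Small step size.* Use the time $t=\nu n$, with origin beyond the transient. The sample $\epsilon(k)$ enters the recursion with total gain $z_k=\sum_{j=0}^m(\text{column }j\text{ of }F_{k+j})$, columns being numbered from zero. By conditional Gaussianity and the ergodic theorem, the noise sums converge to a Brownian motion with covariance

$$\hat Q=\frac{2L^2}{\kappa m^2}E[z_kz_k^T].$$

The moment bound gives tightness. The ergodic theorem, applied on short intervals, replaces $(L/m)P_n$ by its mean $\hat A$. The limiting sign term equals $s_i$ on $NZ$, and it equals the sign of the limit path on $Z$ wherever that path is nonzero. Thus every limit is the unique solution $(\hat X,\hat Y)$ of (4) with $(\hat A,\hat Q)$ in place of $(A,Q)$. When $G=Q/2$, uniqueness uses $\|\hat A-A\|\to0$, which is proved below.

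For fixed $k$, $y(n)-y(n-k)\to0$ in $L^4$. Moreover, $\mathbf u(n)$ differs from a vector independent of $y(n-k)$ by a term that vanishes in $L^4$ as $k\to\infty$. The same holds for filter 1, and the formula for $\Gamma$ follows.

*Long filter.* Let $R_M$ be the $M\times M$ input covariance. The matrix $\Sigma=(\varepsilon I+U^TU)/L$ concentrates exponentially around $R_M$, and $\|\Sigma^{-1}\|\le L/\varepsilon$. Hence $\Sigma^{-1}\to R_M^{-1}$ in $L^4$. For unit vectors $v$, the vector $U^Tv$ is Gaussian with bounded covariance. So we may replace $LF_n$ by $U(n)R_M^{-1}$ in $\hat A$ and $\hat Q$, with an error that is $o(1)$ in operator norm.

The identity in (3), applied to $R_M$, gives $E[UR_M^{-1}U^T]=R+mI$. It also shows that $Lz_k$ becomes the regressor of the input filtered by $1+m/r(\omega)$, whose spectrum is $(r+m)^2/r$. The Toeplitz matrix of $1/r$ differs from $R^{-1}$ in only two entries. Therefore $\|\hat A-A\|\to0$, and $\hat Q-Q$ has trace norm $o(L)$.

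By the Powers–Størmer inequality [14], $\|\hat Q^{1/2}-Q^{1/2}\|_F^2$ is at most this trace norm. Drive the two equations by $\hat Q^{1/2}W$ and $Q^{1/2}W$ for one standard Brownian motion $W$. Itô's formula in the $G^{-1}$-norm and monotonicity give

$$\|\hat Y-Y\|^2\le C\|\hat A-A\|^2\|Y\|^2+o(1).$$

Since $\|Y\|\le C(1+\theta)$, the lemma follows. ∎

## III. Performance Analysis of the Combination

In this section $G=I$. With $f=-RY/m$, each tap obeys

$$dY_i=(-Y_i-\theta\gamma_i+f_i)\,dt+dB_i.\tag{5}$$

Since $\kappa^{-1}I\preceq R\preceq\kappa I$, both $\|Y\|^2$ and $\|f\|^2$ are at most $J_2$. Itô's formula for $|Y|^2$ then gives $\frac12\le4J_2+2\theta\sqrt{J_2}$. Also $\theta s_i=E[f_i-Y_i]$ for $i\in NZ$. Consequently,

$$J_2\ge c\min\{1,\theta^{-2}\},\qquad J_2\ge\frac{\theta^2K}{4L}.\tag{6}$$

### A. Upper Bound on the EMSE of ZA-APA

Let $Y^0$, with sign term $\gamma^0$, be the stationary solution of (5) with $f$ deleted. Monotonicity and stationarity give

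$$\|Y-Y^0\|^2\le\frac{E[(Y^0-Y)^TRY]}{mL}\le\frac{\sqrt{J(Y^0)J_2}-J_2}{m\kappa}.\tag{7}$$

In particular, $J_2\le J(Y^0)$.

Each $Y_i^0$ is a functional of $B_i$ alone. Put $c_{ij}=Q_{ij}/\sqrt{Q_{ii}Q_{jj}}$. If $V_i$ and $V_j$ are square integrable functionals of $B_i$ and $B_j$, then the Wiener chaos expansion [15] reads

$$\mathrm{Cov}(V_i,V_j)=\sum_{k\ge1}c_{ij}^k\langle v_{i,k},v_{j,k}\rangle,\qquad\mathrm{Var}\,V_i=\sum_{k\ge1}|v_{i,k}|^2,\tag{8}$$

where $v_{i,k}$ is the normalized $k$th kernel of $V_i$.

On $NZ$, $Y_i^0$ has mean $-\theta s_i$ and variance at most 4. On $Z$, its density is proportional to $\exp(-(y^2+2\theta|y|)/Q_{ii})$, so it is centered with variance at most $\min\{4,32/\theta^2\}$. Since $\sum_j|c_{ij}|\le16$, (8) gives

$$J(Y^0)\le\frac\kappa L\Big(\theta^2s^TRs+16\sum_i\mathrm{Var}\,Y_i^0\Big).$$

For typical systems and all $\theta$, it follows that

$$J_2\le J(Y^0)\le C\kappa\big(p+p\theta^2+\min\{1,\theta^{-2}\}\big).\tag{9}$$

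### B. Lower Bounds on the EMSE of ZA-APA

Group the taps into triples $T_j=\{3j-2,3j-1,3j\}$. For an integer $1\le\ell\le\kappa$, group the triples into $\lfloor L/(9\ell)\rfloor\ge L/(10\ell)$ consecutive blocks of $3\ell$ triples each.

Let $\phi_b$ be supported on block $b$ and constant on each triple. Its successive values are $0,\frac1\ell,\dots,\frac{\ell-1}\ell$, then $1$ on the $\ell$ *middle* triples, and then $\frac{\ell-1}\ell,\dots,0$. By (3), $\phi_b^TR^{-1}\phi_b\le10\kappa/\ell$. Different $\phi_b$ are $R^{-1}$-orthogonal, because $R^{-1}$ is tridiagonal. With $S_b=\phi_b^TY$, Bessel's inequality yields

$$\sum_bES_b^2\le10LJ_2/\ell.\tag{10}$$

The first lemma bounds the error created on the inactive taps.

**Lemma 2.** *For every system and every $\theta$, $J_2\ge c\,\zeta$, where*

$$\zeta=\min\{1+\theta,\ (\kappa/\theta^2)^{1/3},\ \kappa/\theta^2\}.$$

*Proof.* By (6), we may assume that $\kappa\ge3$ and $\theta\ge\theta_0$, where $\theta_0$ is a large absolute constant. We may also assume $J_2\le\theta$. Put $\tau=\theta^{-2}$ and $\ell=\lfloor\zeta\theta^2\rfloor\in[1,\kappa]$.

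*Step 1: reversing the noise on one triple.* Let $a_j$ equal $(\alpha,-1-\alpha,1)$ on $T_j$ and zero elsewhere. Its entries sum to zero. Also $a_j^Tv$ is the difference of two consecutive terms $v_i-\alpha v_{i-1}$, so (3) gives $Q\succeq\frac14\sum_ja_ja_j^T$. On $[0,\tau]$ we may therefore write

$$B(t)-B(0)=\tfrac12\sum_ja_jW_j(t)+\tilde B(t).$$

Here the standard Brownian motions $W_j$, the Brownian motion $\tilde B$ and $Y(0)$ are independent.

Let $Y'$ solve (5) with $f$ deleted and $Y'(0)=Y(0)$. A superscript $(j)$ will mean that $W_j$ is replaced by $-W_j$, which preserves the joint law of the driving variables. Put

$$\delta_j=Y-Y^{(j)},\qquad\delta_j'=Y'-Y'^{(j)}.$$

The vector $\delta_j'$ is supported on $T_j$, is odd in $W_j$, and involves no other $W_k$. Write $\delta_j=\delta_j'+\delta_j^{in}+\delta_j^{out}$, with $\delta_j^{in}$ supported on $T_j$ and $\delta_j^{out}$ supported off $T_j$.

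By monotonicity, $E|\delta_j'(t)|^2\le6t$ and $|Y_i(t)-Y_i'(t)|\le\int_0^t|f_i|$. Hence, for $t\le\tau$,

$$\sum_jE|\delta_j^{in}(t)|^2\le4\tau^2LJ_2.\tag{11}$$

*Step 2: the reversal changes the sum over the triple.* Call $T_j$ *tame* if each $i\in T_j$ is inactive and both $|Y_i(0)|$ and $\sup_{[0,\tau]}|\tilde B_i|$ are at most $N_0/\theta$. Here $N_0$ is an absolute constant to be chosen.

By (6), $K/L\le4/\theta$. By Doob's inequality, the condition on $\tilde B_i$ fails with probability at most $8/N_0^2$. For $i\in Z$, Itô's formula for $(Y_i^2+N_0^2/\theta^2)^{1/2}$ and stationarity give

$$P(|Y_i|>N_0/\theta)\le\sqrt2\,\big(E|f_i|/\theta+4/N_0\big).$$

The average of $E|f_i|$ over $i$ is at most $\sqrt\theta$. So, for large $N_0$ and $\theta_0$, the expected number of triples that are not tame is at most $L/20$. There are at least $L/10$ middle triples, and hence on average at least $L/20$ of them are tame.

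Put $N_1=8N_0+12$. Let $\Omega$ be the set of paths with $\theta W\ge N_1$ on $[\tau/8,\tau]$ and $\theta|W|\le2N_1$ on $[0,\tau]$. By scaling, its probability $p_0>0$ is an absolute constant.

Suppose that $T_j$ is tame and $W_j\in\Omega$. On $T_j$ we have $\sup\theta|Y_i'|\le2(2N_0+2N_1+1)$. Thus $\theta\int_0^\tau|Y_i'|\le1/12$ if $\theta_0$ is large, and likewise for $Y'^{(j)}$. On $[\tau/8,\tau]$, the term $\frac12(a_j)_iW_j$ has size at least $(2N_0+3)/\theta$, which exceeds all other contributions to $Y_i'$ together. The signs on $T_j$ are therefore $(+,-,+)$ for $Y'$ and $(-,+,-)$ for $Y'^{(j)}$. As $\mathbf 1^Ta_j=0$,

$$\theta\,\mathbf 1^T\delta_j'(\tau)\le-2\cdot\tfrac78+6\cdot\tfrac18+\tfrac6{12}=-\tfrac12.$$

Define $\sigma_j=1\{T_j\text{ tame}\}\,(1\{-W_j\in\Omega\}-1\{W_j\in\Omega\})$. Then

$$E[\sigma_j\mathbf 1^T\delta_j'(\tau)]\ge p_0\,P(T_j\text{ tame})/\theta.\tag{12}$$

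*Step 3: the other taps respond weakly.* Off $T_j$ the two solutions have the same noise. Hence

$$\frac12\frac d{dt}|\delta_j^{out}|^2\le\frac1m(\delta_j'+\delta_j^{in}-\delta_j)^TR\delta_j\le\frac1m\Big(\delta_j'^TR\delta_j+\frac34|\delta_j^{in}|^2\Big).$$

The last step uses the fact that $R$ restricted to a triple has norm at most 3. By symmetry, $E[\delta_j'^TR\delta_j]=2E[\delta_j'^TRY]$, and $E[\delta_j'^TR\delta_k']=0$ for $j\ne k$. The Cauchy–Schwarz inequality, applied to $\sum_j\delta_j'$ and $Y$, now gives

$$\sum_jE[\delta_j'^TR\delta_j]\le CL\sqrt{\tau J_2/\kappa}.$$

Together with (11), this gives

$$\sum_jE|\delta_j^{out}(\tau)|^2\le CL\tau\big(\sqrt{\tau J_2/\kappa}+\tau^2J_2\big).\tag{13}$$

*Step 4: summation.* Let $T_j$ be a middle triple of block $b$. At time $\tau$, symmetry gives

$$2E[\sigma_jS_b]=E[\sigma_j\phi_b^T\delta_j]\ge E[\sigma_j\mathbf 1^T\delta_j']-\sqrt3\,E|\delta_j^{in}|-3\sqrt\ell\,E|\delta_j^{out}|.$$

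Sum over all middle triples. The $\sigma_j$ are orthogonal and bounded by one. So, by (10), the left side sums to at most $CL\sqrt{J_2/\ell}$. Using (11)–(13), multiplying by $\theta/L$ and squaring, we obtain

$$c\le\frac{\theta^2J_2}\ell+\frac{J_2}{\theta^2}+\frac\ell\theta\sqrt{\frac{J_2}\kappa}+\frac{\ell J_2}{\theta^4}.$$

We have $\zeta\theta^2/2\le\ell\le\zeta\theta^2$, $\zeta\le2\theta$ and $\zeta^3\le\kappa/\theta^2$. The right side is thus at most $C(J_2/\zeta+\sqrt{J_2/\zeta})$, which proves the lemma. ∎

The second lemma shows that the neighboring taps cannot hide the bias of an active tap.

**Lemma 3.** *For typical systems and all $\theta$, $J_2\ge c\,\theta^2\min\{1,p\kappa,p\theta^2\}$.*

*Proof.* Take $\ell=\lfloor\min\{\kappa,10^{-4}\theta^2,1/(18p)\}\rfloor$. If $\ell=0$, the claim follows from (6).

Otherwise, call a block *isolated* if it has exactly one active tap and this tap lies in a middle triple. This has probability at least $3\ell p/2$. Only finitely many values of $\ell$ occur, so a typical system has at least $pL/10$ isolated blocks for each of them.

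Let $f_b^*$ be the largest $|f_i|$ in block $b$. For any choice of one tap per block, the corresponding principal submatrix of $R$ has row sums at most $1+2/(1-\alpha^{9\ell})\le5\kappa/\ell$. Therefore $\sum_b(f_b^*)^2\le(5\kappa/\ell)Y^TRY$. With (10),

$$\sum_bE[(f_b^*)^2+S_b^2]\le15LJ_2/\ell.$$

It suffices to show that each isolated block contributes at least $\theta^2/64$ to this sum.

This is clear if $Ef_b^*\ge\theta/8$. If not, the maximal ergodic inequality shows that, with probability at least $3/4$,

$$\int_{-t}^0f_b^*\le\theta t/2\quad\text{for all }t>0.$$

Work on this event. For an inactive tap of the block, integrate (5) from its last zero before time 0. Such a zero exists almost surely, since otherwise $|Y_i(-t)|\to\infty$, contrary to stationarity. This gives

$$|Y_i(0)|\le\eta_i:=\sup_{t\ge0}\big(|B_i(0)-B_i(-t)|-\theta t/2\big),\qquad E\eta_i\le16/\theta.$$

For the active tap,

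$$Y_i(0)=-\theta s_i+\int_0^\infty e^{-t}f_i(-t)\,dt+\eta_0.$$

Here $\eta_0$ is centered Gaussian with variance at most 4, and the integral has size at most $\theta/2$. Hence $|S_b|\ge\theta/2-|\eta_0|-\sum_i\eta_i$.

The subtracted terms have mean at most $2+144\ell/\theta\le\theta/16$. By Markov's inequality, $P(|S_b|\ge\theta/4)\ge1/2$, and so $ES_b^2\ge\theta^2/32$. ∎

### C. Cross EMSE of APA and ZA-APA

**Lemma 4.** *For every system and every $\theta$, $E[X^TRY]\ge0$.*

*Proof.* It is enough to treat the smoothed $h$ of Section II-B. Let $\Phi(t,t')$ be the propagator of $\dot z=-(A+\theta\nabla^2h(Y))z$. Let $v$ be a unit eigenvector of $R$, with $Av=av$ and $Qv=qv$. Put $k(t)=v^TE[\Phi(t,0)]v$. Gaussian integration by parts and stationarity give

$$E[(v^TX)(v^TY)]=q\int_0^\infty e^{-at}k(t)\,dt.$$

Now drive the equation for $z$ with the input $e^{-at}v$, starting from $z(0)=0$. The energy identity is

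$$\int_0^\infty e^{-at}v^Tz\,dt=\int_0^\infty z^T(A+\theta\nabla^2h(Y))z\,dt\ge0.$$

The mean of the left side is $\frac1{2a}\int_0^\infty e^{-at}k(t)\,dt$. Thus every eigenvector contributes a nonnegative term to $E[X^TRY]$. ∎

It follows that

$$J(Y_c)\ge\lambda^2J_1+(1-\lambda)^2J_2\ge\frac{J_1J_2}{J_1+J_2}.\tag{14}$$

So, in the model (4), mixing gains at most 3 dB over the better component.

For typical systems, (6) and (14) give $J(Y_c)\ge cp\,(1+(1-\lambda)\theta)^2$. The error in Lemma 1 is therefore a vanishing relative error, and

$$\Gamma(\lambda,\theta)=(1+o(1))\,J(Y_c)/J_1\quad\text{as }L\to\infty,\text{ uniformly in }\lambda,\theta.\tag{15}$$

## IV. Steady State Gain for Various Levels of Sparsity

### 1) Non-Sparse and Semi-Sparse Systems

**Theorem 1.** *Assume A1–A4. For each $\eta>0$ there is a $\Lambda$, depending only on $\eta$, with the following property. If $\chi p\ge\Lambda$, then for every $M\ge2$, typical systems satisfy $\Gamma^*\ge1-\eta$.*

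*Proof.* By (15), it suffices to prove $J(Y_c)/J_1\ge1-\eta$, with $\eta$ arbitrary. By (14), we may assume $J_2\le2/\eta$. Constants below may depend on $\eta$.

Lemma 2 gives either $\theta\le C$ or $\theta^2\ge c\kappa$. In the second case, Lemma 3 gives $J_2\ge c\min\{\kappa,p\kappa^2\}$. This is impossible for large $\Lambda$, because $\kappa^2\ge p\kappa^2\ge\Lambda$. Hence $\theta\le C$.

From now on, $o(1)$ refers to $L\to\infty$ followed by $\kappa\to\infty$, uniformly in $m$, $p$ and $\theta\le C$. Write

$$Y_c=X-(1-\lambda)\theta\Delta,\qquad\Delta=\int_0^\infty e^{-At}\gamma(-t)\,dt.$$

By Jensen's inequality in each eigendirection, $\|A\Delta\|\le1$. We show that $\Delta$ is almost orthogonal to $X$ in the inner product associated with $J$.

*Step 1: $J(\Delta)\to\infty$.* By (7) and (9), $\|Y-Y^0\|^2\le C\kappa^{-1/2}$. The variables $Y_i^0$ have bounded densities, so $\|\gamma-\gamma^0\|=o(1)$.

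Put $\Delta^0=\int_0^\infty e^{-t}\gamma^0(-t)\,dt$. For fixed $N\ge1$, let $\Pi$ be the spectral projector of $\kappa R$ onto $(N,4N]$. On its range $A=I+o(1)$, and therefore $\|\Pi(\Delta-\Delta^0)\|=o(1)$.

On $NZ$ we have $\Delta_i^0=s_i$. On $Z$, $\Delta_i^0$ is centered and bounded by one. With probability bounded below, $Y_i^0$ is positive throughout $[-1,0]$, and then $\Delta_i^0\ge1-2/e$. Thus $\mathrm{Var}\,\Delta_i^0\ge c$.

A Gaussian variable close to $\Delta_i^0$ in $L^2$ would have variance bounded below, and would exceed 2 with probability bounded below. So $\Delta_i^0$ stays a fixed distance from the first chaos. In the notation of (8), this means $\sum_{k\ge2}|v_{i,k}|^2\ge c$.

Up to $O(1/\kappa)$, the diagonal entries of $Q$ are $1$ (or $\frac12$ at the two ends), and the adjacent entries are $-\frac12$. The other entries have size at most $2\alpha^{|i-j|}/\kappa$. Hence $\sum_{j\ne i}c_{ij}^2\le\frac34+O(1/\kappa)\le\frac45$.

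In (8), the term $k=1$ is positive semidefinite. Each term $k\ge2$ is at least $\frac15\mathrm{diag}(|v_{i,k}|^2)$, by diagonal dominance. Therefore

$$E|\Pi\Delta^0|^2\ge s^T\Pi s+c\sum_{i\in Z}\Pi_{ii}.$$

Under A3, $s^T\Pi s$ and $\sum_Z\Pi_{ii}$ have means $p\,\mathrm{tr}\,\Pi$ and $(1-p)\,\mathrm{tr}\,\Pi$, and variances $O(L)$. By (2), $\mathrm{tr}\,\Pi/L\ge1/(\pi\sqrt N)-o(1)$. For typical systems, then,

$$J(\Delta)\ge N\|\Pi\Delta\|^2\ge c\sqrt N-o(1).$$

Since $N$ is arbitrary, $J(\Delta)\to\infty$.

*Step 2: orthogonality.* For fixed $N$, let $\Pi'$ be the spectral projector of $R$ onto $(N/\kappa,\,m^2\kappa/N)$. By (2),

$$J(\Pi'X)=\frac{\mathrm{tr}(A\Pi')}L\le\frac1{\sqrt N}+\frac1m\int_0^{m^2\kappa/N}\frac{dx}{\sqrt{\kappa x}}+o(1)=\frac3{\sqrt N}+o(1).$$

On the complementary subspace $\kappa R\preceq NA^2$, so $J((I-\Pi')\Delta)\le N$. Splitting the inner product between the two subspaces gives

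$$\frac{(\kappa/L)\,|E[X^TR\Delta]|}{\sqrt{J(\Delta)}}\le\Big(\frac3{\sqrt N}+o(1)\Big)^{1/2}+\sqrt{\frac{2N}{J(\Delta)}}.$$

Choosing $N$ large and then using Step 1 makes this arbitrarily small. Its square equals $J_1-\min_{t\in\mathbb R}J(X-t\Delta)$, and the theorem follows. ∎

### 2) Sparse Systems

The next result holds at all sparsity levels and gives the size of the gain when $\chi p$ is small.

**Theorem 2.** *Assume A1–A4. There are absolute constants $c,C>0$ such that, for every $\alpha$, every $p$ and every $M\ge2$, typical systems satisfy*

$$c\min\{1,\sqrt{\chi p}\}\le\Gamma^*\le C\min\{1,\sqrt{\chi p}\}.$$

*The upper bound is achieved by a single filter: APA, or ZA-APA with $\theta=p^{-1/4}$.*

*Proof.* The upper bound follows from (9) and (15).

For the lower bound, if $\theta^2\le\kappa$, then Lemma 2 gives $J_2\ge c$. If $\theta^2>\kappa$, then Lemmas 2 and 3 give

$$J_2\ge c\max\big\{\kappa/\theta^2,\ \min\{1,p\kappa\theta^2\}\big\}\ge c\min\{1,\kappa\sqrt p\}.$$

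Now apply (14) and (15). ∎

### 3) The All-Zero System

When every tap is zero, the attractor always points toward the true weights and causes no bias. It can nevertheless do great harm.

**Theorem 3.** *Assume A1, A2 and A4, and let $w_{opt}=0$. For every $M\ge2$ and all sufficiently large $L$, ZA-APA with $\theta=\chi^{1/10}$ satisfies $\Gamma(0,\theta)\ge c\,\chi^{1/10}$, where $c>0$ is an absolute constant.*

*Proof.* Here $\zeta=\kappa^{1/5}=\chi^{1/10}$. Apply Lemmas 1 and 2. ∎

## V. A Matched Attractor that Restores the Gain

The loss can be avoided by giving the attractor the same spectral shape as the gradient noise. In (1), take

$$G=\frac Q2=\frac1\kappa\Big(R^{-1}+\frac2mI+\frac R{m^2}\Big).\tag{16}$$

This requires knowledge of $\alpha$. It costs $O(L)$ operations, since $R^{-1}$ is tridiagonal and $R$ can be applied by two first order recursions.

Multiplying a subgradient by an inverse input covariance is familiar from regularized RLS [16]. The stationary law below has the form of a Bayesian lasso posterior [17]. The interpolating vector in the proof is similar to those used for total variation penalties [18].

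**Theorem 4.** *Assume A1–A4 and $M\ge1+\sqrt\chi$, and use (16). Let $\ell=\lfloor\min\{\kappa,p^{-1/2}\}\rfloor$ and $\theta^2=\ell/\sqrt p$. Then typical systems satisfy $\Gamma(0,\theta)\le C\sqrt p$, where $C$ is an absolute constant.*

*Proof.* By Lemma 1, it suffices to bound $J_2$. Put $H=G^{-1}A=\kappa RA^{-1}$. As $m\ge\kappa$, we have $A\preceq2I$ and $\frac12I\preceq H\preceq\kappa R$. Hence $J_2\le2E[Y^THY]/L$.

Equation (4) is now a preconditioned Langevin equation. Its stationary density is proportional to $\exp(-\frac12y^THy-\theta h(y))$. Define

$$\mathcal I(t)=(\theta/2)^L\int\exp\big(-\tfrac t2y^THy-\theta h(y)\big)\,dy.$$

Jensen's inequality gives $\frac14E[Y^THY]\le\log\mathcal I(\frac12)-\log\mathcal I(1)$.

*Lower bound on $\mathcal I(1)$.* We have $h(y)\le\sum_i|y_i|$. A Laplace variable of rate $\theta$ is a Gaussian scale mixture with mean variance $2/\theta^2$. By Jensen's inequality and the concavity of $\log\det$,

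$$-\log\mathcal I(1)\le\tfrac12\log\det(I+2\kappa R/\theta^2)\le CL\min\{\kappa/\theta^2,1/\theta\}$$

for large $L$. The first bound in the minimum comes from the trace. The second comes from Szegő's theorem and $\kappa r(\omega)\le\pi^2/\omega^2$. For our choice of $\theta$, the minimum is at most $2\sqrt p$.

*Upper bound on $\mathcal I(\frac12)$.* Let $g$ satisfy $g_i=s_i$ on $NZ$ and $|g_i|<1$ on $Z$. Then

$$h(y)=g^Ty+\sum_Z(|y_i|-g_iy_i),\qquad-\theta g^Ty\le\tfrac18y^THy+2\theta^2g^TH^{-1}g.$$

The remaining quadratic term satisfies $\frac18y^THy\ge\frac1{16}\sum_{NZ}y_i^2$. Integrating coordinate by coordinate gives

$$\log\mathcal I(\tfrac12)\le2\theta^2g^TH^{-1}g+K\log(2\sqrt\pi\,\theta)-\sum_Z\log(1-g_i^2).\tag{17}$$

For $i\in NZ$, let $d_i$ be the distance to the nearest other point of $NZ\cup\{0,L+1\}$, and put $\ell_i=\min\{\ell,\lceil d_i/2\rceil\}$. Define $g_j=s_i(1-|j-i|/\ell_i)$ for $|j-i|<\ell_i$, and $g_j=0$ elsewhere. These tents have disjoint supports, so

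$$\sum_j(g_j-g_{j-1})^2\le4\sum_{NZ}\frac1{\ell_i},\qquad|g|^2\le2\ell K,\qquad-\sum_Z\log(1-g_j^2)\le2\ell K.$$

The last bound uses $\ell_i^{\ell_i}/\ell_i!\le e^{\ell_i}$.

For an active tap away from the ends, $P(d_i=d)\le2p$. As $p\le\ell^{-2}$, the mean of $1/\ell_i$ is at most $1/\ell+4p(1+\log2\ell)\le C/\ell$. The terms have finite range dependence, so $\sum_{NZ}1/\ell_i\le CpL/\ell$ for typical systems.

Since $H^{-1}=(R^{-1}+I/m)/\kappa$, (3) now gives $g^TH^{-1}g\le CpL/\ell$. Also $\ell\le p^{-1/2}$ and $1\le\theta\le p^{-1/2}$. Each term of (17) is therefore at most $CL\sqrt p$, which completes the proof. ∎

## VI. Discussion

In [1] and [5] the mixing parameter is adapted, and it is analyzed under the assumption that in steady state it is independent of the a priori errors. Under that assumption the EMSE is an average of values for constant $\lambda$, so the lower bounds of Theorems 1 and 2 still apply. A mixing rule fast enough to follow the fluctuations of the weights is not covered.

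The results concern the limit $\mu\to0$ followed by $L\to\infty$, and no simulations are reported. The constants have not been optimized, so the theorems do not give the numerical gain in the experiment of [1], where $\chi=81$ and $p=1/16$. We do not claim that the exponent in Theorem 3 is sharp, or that the condition on $M$ in Theorem 4 is necessary.

## VII. Conclusions

For Gaussian AR(1) input, random sign patterns, small step sizes and long filters, the best EMSE ratio of the APA and ZA-APA combination to APA is of order $\min\{1,\sqrt{\chi p}\}$ at every projection order $M\ge2$. The gain vanishes as $\chi p\to\infty$, however sparse the system may be. When the pole is known and $M\ge1+\sqrt\chi$, matching the attractor to the gradient noise recovers the white input order $\sqrt p$.
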